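# Stochastically Constrained Convex Simulation Optimization on Mixed-Integer Spaces: The Minimax Budget in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function under $c$ convex constraints over a known compact convex set, with $d$ integer and $n$ continuous variables. All functions are continuous, take values in $[-1,1]$, and are observed with 1-sub-Gaussian noise, only at points that satisfy the integrality requirements. The goal is a point that, with probability $1-\delta$, is within $\epsilon$ of optimal and violates no constraint by more than $\epsilon$. For fixed $d,n$ and $\epsilon,\delta\le1/8$, we prove that the worst-case number of replications has exact order
$$\frac1{\epsilon^2}\log\frac{2+c\log(1/\epsilon)}{\delta}.$$
Four features are notable. (i) A single stochastic constraint adds a term of order $\epsilon^{-2}\log\log(1/\epsilon)$, which cannot be avoided. (ii) The upper bound does not depend on the size of the domain, allows binding constraints, and is polynomial in $n$ for fixed $d$. (iii) A known Slater margin $\gamma\in[\epsilon,1/2]$ replaces $\log(1/\epsilon)$ by $\log(1/\gamma)$ in continuous problems, but does not help once there are two or more variables and one is integer. (iv) For $c\ge1$ and small $\epsilon$, making the *expected* error at most $\epsilon$ takes order $\epsilon^{-2}\log(c/\epsilon)$ replications. We count replications, not arithmetic operations.

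*Key words:* stochastic constraints; mixed-integer simulation optimization; minimax rate

## 1. INTRODUCTION

We study the problem
$$\begin{aligned}P:\ \text{minimize }\ &g(x)\\ \text{subject to }\ &h_i(x)\le0,\quad i=1,\dots,c,\\ &x\in\mathbb X=K_0\cap(\mathbb Z^d\times\mathbb R^n),\end{aligned}$$
where $K_0$ is a known compact convex set and $m=d+n\ge1$. The functions are unknown, and the simulation can be run only at points of $\mathbb X$. Two assumptions hold throughout.

**Assumption 1.** *The functions $g,h_1,\dots,h_c:K_0\to[-1,1]$ are continuous and convex, and Problem P is feasible.*

**Assumption 2.** *A replication at $x\in\mathbb X$ returns $(g(x),h_1(x),\dots,h_c(x))$ plus a noise vector. Each noise coordinate $Z$ satisfies $\mathrm Ee^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$. Replications are independent. Coordinates within a replication may be arbitrarily dependent.*

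Let $x^*$ be a solution, let $g^*=g(x^*)$, and put
$$\operatorname{err}(x)=\max\{g(x)-g^*,\,h_1(x),\dots,h_c(x)\}.$$
On $\mathbb X$ this is nonnegative and vanishes exactly at the solutions.

An algorithm with budget $w$ takes at most $w$ replications, adaptively and possibly with randomization, and returns $\hat x\in\mathbb X$. The *minimax budget* $W(\epsilon,\delta)$ is the least $w$ such that, for every $K_0$, some algorithm with budget $w$ achieves $\Pr\{\operatorname{err}(\hat x)>\epsilon\}\le\delta$ on all instances.

**Remark 1.** Convexity does not make local search on the lattice sufficient. Take $g=x_1/N$ and $h=|x_1-x_2|/N$ on $\{0,\dots,N\}^2$. Every feasible point is a local minimum with respect to unit coordinate moves.

### 1.1. Questions Considered

Nagaraj and Pasupathy show that binding stochastic constraints make plain sample-average approximation inconsistent, and they ask how fast the solutions of a stochastically constrained problem can be identified. They also leave mixed spaces open. Their analysis needs a positive lower bound on all constraint violations, which mixed spaces lack.

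Without such a bound a second difficulty appears. Let $g(x)=x$ on $[0,1]$, and let $h(x)=4\epsilon\max\{1-x/b,0\}$ with $b\in[4\epsilon,1]$ unknown. To achieve error $\epsilon$, an algorithm must find $b$ within a constant factor. There are about $\log(1/\epsilon)$ possible scales for $b$, and one replication carries information of order at most $\epsilon^2$. So order $\epsilon^{-2}\log\log(1/\epsilon)$ replications are needed, even though the objective is known.

Q.1 Is this the worst that can happen, with many variables, integrality requirements and many constraints?

The obvious method bisects on the objective value and solves a feasibility problem at each step. It takes $\log(1/\epsilon)$ steps, and each step pays a factor $\log c$ to rule out a hidden violated constraint.

Q.2 Must the costs of locating the optimal value, checking the constraints and reaching confidence $1-\delta$ be multiplied, or can they be added?

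Q.3 Does a strictly feasible point make the problem easier?

## 2. COMPETING METHODS

For stochastic constraints on lattices, Luo and Lim (2013) use a Lagrangian, Park and Kim (2011) use penalties, and Nagaraj and Pasupathy combine constraint relaxation with multistart. These methods have asymptotic guarantees, and the last does not require convexity. For continuous variables, see Jin, Gao and Lam (2026) and Abronin, Gasnikov and Dvinskikh (2026). The latter already show that a factor logarithmic in the number of constraints is necessary.

Zhang, Zheng and Lavaei (2020) give finite-sample bounds for lattice problems without stochastic constraints. In more than one dimension they assume $L^\natural$-convexity, under which local minima are global. With noiseless comparisons, Veselov et al. (2020) minimize convex functions on the lattice in fixed dimension. Cheng et al. (2026) study integer problems in a different model, in which a sample is an entire random function.

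For noisy continuous convex minimization, the general bounds that are polynomial in the dimension carry extra powers of $\log(1/\epsilon)$ (Agarwal et al. 2013, Lattimore 2024). These powers would conceal the effect studied here. Carpentier et al. (2026) remove them for one variable without constraints.

The closest precedent for the iterated logarithm is Cheshire, Ménard and Carpentier (2020). They obtain the rate $\sqrt{\log\log K/w}$ for classifying $K$ concave means on a line against a known threshold, by noisy binary search over geometric grids. We use that idea. We know of no earlier matching bounds for Problem P with $c\ge1$ that resolve the logarithmic factors.

We also borrow branching on thin directions from Lenstra (1983), weighted-median search from Burnashev and Zigangirov (1974), and the combination of reweighting with Helly's theorem from Clarkson (1995). The Appendix uses center-of-gravity cuts and a perspective extension of a convex function, related to the extension in Lattimore (2024). Obtaining cuts from function values goes back to Nemirovski and Yudin (1983).

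## 3. SUMMARY

We propose an algorithm called cSLICE. On each lattice slice of the domain, it searches for the objective level at which the feasible sublevel set stops being thin relative to the lattice. Above that level it can find a nearly feasible point. Below it, all feasible points of $\mathbb X$ in the slice lie on a few hyperplanes, and the algorithm recurses on these.

Two ideas make the budget sharp. First, thinness is always witnessed by at most $2m+2$ constraints. The algorithm learns the level and the witness together, so that their costs add. Second, a solution at tolerance $2v$ leaves only $O(\log(1/v))$ levels that need to be distinguished at tolerance $v$.

### 3.1. Overview of Main Results

Theorems 1 and 2 answer Q.1 and Q.2. Under Assumptions 1 and 2, for $\epsilon,\delta\le1/8$ and an absolute constant $C$,
$$\frac1C\ \le\ \frac{\epsilon^2\,W(\epsilon,\delta)}{\log\big((2+c\log(1/\epsilon))/\delta\big)}\ \le\ (2m)^{C(d+1)}.$$
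The case $c=0$ is included for comparison.

Theorem 3 answers Q.3. Corollary 1 treats the expected error. Theorem 4 shows that, for $c\ge1$ and small $\epsilon$, the factor depending on $d$ is at least $(3-o(1))^d$.

## 4. NOTATION AND CONVENTION

(i) We write $\operatorname{poly}(m)$ for a quantity at most $(2m)^C$, with $C$ absolute. The Euclidean unit ball is $\mathbb B$.

(ii) A *slice* $Y$ is a nonempty intersection of $\mathbb X$ with an affine subspace. Put $K=\operatorname{conv}Y$, and work inside the affine hull of $Y$. The integer parts of its points span an affine lattice, whose dimension $k\le d$ is the *rank* of $Y$. Choose affine coordinates $z(x)\in\mathbb R^k$ that identify this lattice with $\mathbb Z^k$. Then $Y=\{x\in K:z(x)\in\mathbb Z^k\}$.

(iii) The *lattice width* of a nonempty compact set $A$ in this affine hull is
$$\omega(A)=\inf_{u\in\mathbb Z^k\setminus\{0\}}\ \max_{x,x'\in A}\langle u,z(x)-z(x')\rangle .$$
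It is $\infty$ if $k=0$. Set $\omega(\emptyset)=0$. Width is monotone and translation invariant, and scaling a set by $\lambda>0$ multiplies its width by $\lambda$.

(iv) For $S\subseteq\{1,\dots,c\}$, let
$$A_S(t,v)=\{x\in K:\ g(x)\le t,\ h_i(x)\le v\text{ for }i\in S\}.$$
We drop the subscript when $S$ contains every constraint. Let $\mathcal S$ be the family of sets $S$ with $|S|\le2m+2$, so that $|\mathcal S|\le(c+1)^{2m+2}$.

(v) A *test function of order $\nu$* is a known finite convex combination of maxima, with values in $[0,8]$. Each maximum is taken over $0$ and at most $\nu$ of the functions $g,h_i$, shifted by known constants. Test functions are continuous and convex.

Besides Helly's theorem, we use three facts from convex geometry.

**F1** (Kannan and Lovász 1988). A convex body in $\mathbb R^k$ with no integer point has lattice width at most $C_0k^2$, where $C_0\ge1$ is absolute.

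**F2** (Kannan, Lovász and Simonovits 1995). A convex body in $\mathbb R^p$ has an affine image $D$ with centroid $0$ and $\mathbb B\subseteq D\subseteq(p+1)\mathbb B$.

**F3** (Grünbaum 1960). A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

## 5. cSLICE OVERVIEW AND LISTING

The basic routine is PROBE$(f,v,\theta,\delta)$. It takes a test function $f$ on the current slice, a tolerance $v\in(0,1]$, a width $\theta\ge\beta_0$ and a failure probability $\delta$. It gives one of two answers.

* **Wide:** a set $G\subseteq Y$ of at most $2m$ points with $\omega(\operatorname{conv}G)\ge\theta/a$. The accompanying *claim* is that $f\le v$ on $G$.
* **Thin:** a compact convex set $T\subseteq K$, possibly empty, with $\omega(T)<\theta$. The accompanying *claim* is that $T\supseteq\{x\in K:f(x)=0\}$.

The constants $a,\beta_0\ge1$ are $\operatorname{poly}(m)$. They and the routine are constructed in the Appendix. Put $\beta=2a\beta_0$.

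The second routine searches a grid $\mathcal T=\{t_0<\dots<t_J\}$ of objective levels, with $t_0=-4$ and $t_J=2$.

**Routine SHORTLIST$(\mathcal T,v,\delta)$**

Give equal weight to each of the $\mathcal N=(J+1)|\mathcal S|$ pairs $(j,S)$. Let $R$ be the least multiple of 10 with $R\ge\max\{50\log\mathcal N,\,1250\log(1/\delta)\}$. Repeat Steps 1–5 a total of $R$ times.

1. Normalize the weights. Choose $j$ so that the pairs with index $>j$ have weight at most $1/2$, and those with index $\ge j$ have weight at least $1/2$. Let $\pi$ be the weighted distribution of $S$ among pairs with index $\ge j$.
2. Put $f_S=\max\{0,\ g-t_j,\ h_i-v\ (i\in S)\}$. Run PROBE$\big(\sum_S\pi(S)f_S,\ v/(16m),\ \beta,\ 1/200\big)$.
3. If the answer is thin, let $U$ consist of the pairs with index $>j$.
4. If it is wide, estimate every $\mu_S=\max_Gf_S$ by plugging in sample means from one common set of fresh replications. Take $O(v^{-2}\log 2m)$ replications at each point of $G$, so that $\Pr\{|\hat\mu_S-\mu_S|>v/2\}\le10^{-3}$ for each fixed $S\in\mathcal S$. Let $U$ consist of the pairs with index $<j$ and the pairs whose set $S$ has $\hat\mu_S>v$.
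5. Double the weights of the pairs in $U$.

Sort the $R$ chosen indices and select those of ranks $R/10,2R/10,\dots,R$. For each selected $j$, return $t_j$ and, if $j<J$, also $t_{j+1}$.

**Algorithm cSLICE$(\epsilon,\delta)$**

Let $v_*$ be the largest power of $1/2$ not exceeding $\epsilon/7$. Put $Q=(d+1)(20a\beta+20)^d$ and $\delta'=\delta/(42Q)$. Set $i_{\max}=\infty$ if $c\ge1$, and $i_{\max}=4$ if $c=0$. Starting with $Y=\mathbb X$, process each slice as follows.

1. Set $\mathcal L=\{-4,2\}$.
2. For $v=1/2,1/4,\dots,v_*$, form
$$\mathcal T=\Big(\{-4,2\}\cup\big\{t+3v\big((4/3)^i-1\big):\ t\in\mathcal L,\ 0\le i\le i_{\max}\big\}\Big)\cap[-4,2].$$
Replace $\mathcal L$ by the output of SHORTLIST$(\mathcal T,v,\delta'v_*/v)$.
3. For each $t\in\mathcal L$, with $v=v_*$, do both of the following.
   - (a) Run PROBE$(\max\{0,\,g-t-5v,\,h_i-5v\ (i\le c)\},\,v,\,\beta_0,\,\delta')$. If it is wide, record $(x,t)$ for one $x\in G$.
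   - (b) Run PROBE$(\max\{0,\,g-t+v,\,h_i\ (i\le c)\},\,v,\,a\beta,\,\delta')$. If it is thin and $T\neq\emptyset$, choose $u\in\mathbb Z^k\setminus\{0\}$ along which $T$ has width below $a\beta$. For each integer $l$ such that $\{\langle u,z\rangle=l\}$ meets $T$, process the slice $Y\cap\{\langle u,z\rangle=l\}$ if it is nonempty.

Return the point of a recorded pair with the smallest $t$. If nothing was recorded, return any point of $\mathbb X$.

## 6. MAIN RESULTS

We begin with four lemmas about a fixed slice. The first is proved in the Appendix.

**Lemma 1.** *For a test function of order $\nu$, PROBE uses at most $\operatorname{poly}(m)\,v^{-2}\log(2\nu/\delta)$ replications. The width bound in its answer always holds. Its claim is true with probability at least $1-\delta$.*

**Lemma 2.** *If $\omega(A(t,v))<\theta$, then $\omega(A_S(t,v))<\theta$ for some $S\in\mathcal S$.*

*Proof.* Assume $c\ge1$, as otherwise there is nothing to prove. The set $A(t,v)$ is the intersection of the convex sets $A_{\{i\}}(t,v)$. If it is empty, Helly's theorem gives at most $m+1$ of these with empty intersection.

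Otherwise it lies in an open slab $\alpha_1<\langle u,z\rangle<\alpha_2$, with $u\in\mathbb Z^k\setminus\{0\}$ and $\alpha_2-\alpha_1<\theta$. Apply Helly's theorem within each of the two closed halfspaces outside the slab. At most $m+1$ constraints exclude each halfspace. Take their union as $S$. ∎

Call an index $j$ of the grid *acceptable* if
$$\omega(A(t_j,v))<\beta,\quad\text{and either }j=J\text{ or }\ \omega(A(t_{j+1}+2v,3v))\ge\beta/a. \tag{1}$$

**Lemma 3.** *Let $v\le1/2$. With probability at least $1-\delta$, SHORTLIST selects an acceptable index. It uses at most*
$$\operatorname{poly}(m)\,v^{-2}\big[\log(c+1)+\log(J+1)+\log(1/\delta)\big]$$
*replications.*

*Proof.* The function probed in each round has order $2m+3$. By Lemma 1 a round costs $\operatorname{poly}(m)v^{-2}$, which gives the budget.

Let $j_L$ be the largest index with $\omega(A(t_j+2v,3v))<\beta/a$. It exists because this set is empty for $j=0$. Let $j_R$ be the largest index with $\omega(A(t_j,v))<\beta$. By monotonicity, $j_L\le j_R$, and the acceptable indices are exactly $j_L,\dots,j_R$. Lemma 2 gives $S^*\in\mathcal S$ with
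$$\omega\big(A_{S^*}(t_{j_L}+2v,3v)\big)<\beta/a. \tag{2}$$
We follow the normalized weight of the pair $(j_L,S^*)$.

Call a round *accurate* if the claim of PROBE is true and, when the answer is wide, both of the following hold:

* $|\hat\mu_{S^*}-\mu_{S^*}|\le v/2$;
* the sets $S$ with $|\hat\mu_S-\mu_S|>v/2$ have $\pi$-mass at most $1/4$.

By Markov's inequality and a union bound, the conditional probability of an inaccurate round is at most $0.005+0.001+0.004=0.01$.

*In an accurate round, $U$ has weight at most $3/4$.* For a thin answer this follows from the choice of $j$. For a wide answer,
$$\sum_S\pi(S)\mu_S\le\sum_{x\in G}\sum_S\pi(S)f_S(x)\le2m\cdot\frac v{16m}=\frac v8 .$$
So the sets with $\mu_S>v/2$ have $\pi$-mass at most $1/4$, and those with $\hat\mu_S\le v$ have $\pi$-mass at least $1/2$. The pairs with index $\ge j$ have weight at least $1/2$. Hence weight at least $1/4$ lies outside $U$.

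*In an accurate round with $j$ not acceptable, $(j_L,S^*)\in U$.* Suppose first that $j>j_R$. The probed function vanishes on $A(t_j,v)$, which has width at least $\beta$. The answer must therefore be wide, and $U$ contains every pair with index below $j$.

Now suppose that $j<j_L$. A thin answer puts $(j_L,S^*)$ in $U$ directly. For a wide answer, (2) shows that $\operatorname{conv}G$ is not contained in
$$A_{S^*}(t_j+2v,3v)=\{f_{S^*}\le2v\}.$$
This set is convex, so some point of $G$ lies outside it. Thus $\mu_{S^*}>2v$ and $\hat\mu_{S^*}>v$.

Let $R_1$ count the accurate rounds with $j$ not acceptable. Each multiplies the normalized weight of $(j_L,S^*)$ by at least $2/(1+3/4)=8/7$. Every other round multiplies it by at least $1/2$. The weight starts at $1/\mathcal N$ and never exceeds 1, so
$$R_1\log(8/7)-(R-R_1)\log2\le\log\mathcal N\le R/50.$$
This gives $R_1\le0.87R$.

By the Azuma–Hoeffding inequality, at most $0.03R$ rounds are inaccurate, except with probability $e^{-R/1250}\le\delta$. On that event at least $R/10$ chosen indices are acceptable. They occupy consecutive ranks in the sorted list, so one of them is selected. ∎

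Call a level $t$ *$v$-good* if
$$\omega(A(t,v))<\beta,\quad\text{and either }t=2\text{ or }\ \omega(A(t+5v,5v))\ge\beta_0. \tag{3}$$
The initial list contains a 1-good level. Indeed, $t=2$ is 1-good if $\omega(K)<\beta$. Otherwise $t=-4$ is 1-good, because $A(-4,1)=\emptyset$ and $A(1,5)=K$.

**Lemma 4.** *Suppose $\mathcal L$ contains a $2v$-good level $t_*$. Let $j$ be acceptable in the grid formed in Step 2 of cSLICE. Then $t_j$ or $t_{j+1}$ is $v$-good.*

*Proof.* If $j=J$, then $t_j=2$ is $v$-good. Assume $j<J$.

If $t_{j+1}\le t_*$, then $A(t_{j+1},v)\subseteq A(t_*,2v)$ has width below $\beta$. Together with (1), this shows that $t_{j+1}$ is $v$-good.

Otherwise $t_*\le t_j$, since $t_*$ belongs to the grid. In particular $t_*\neq2$, so $A(t_*+10v,10v)$ has width at least $\beta_0$ and contains a point $y$. Put $s_i=t_*+3v((4/3)^i-1)$. These levels satisfy $s_{i+1}-s_i=v+(s_i-t_*)/3$.

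Suppose that $t_j<s_{i_{\max}}$, which is automatic when $i_{\max}=\infty$. Then $t_{j+1}-t_j\le v+(t_j-t_*)/3$, or equivalently
$$\tfrac34t_{j+1}+\tfrac14t_*\le t_j+\tfrac34v.$$
Convexity of $g$ and of the $h_i$ now gives
$$\tfrac34A(t_{j+1}+2v,3v)+\tfrac14y\ \subseteq\ A\big(t_j+\tfrac{19}4v,\ \tfrac{19}4v\big).$$
The left side has width at least $3\beta/(4a)\ge\beta_0$. So $t_j$ is $v$-good.

The remaining case is $c=0$ and $t_j\ge s_4\ge t_*+5v$. Here $A$ does not depend on its second argument. Hence $A(t_j+5v,5v)\supseteq A(t_*+10v,10v)$, and $t_j$ is again $v$-good. ∎

### 6.1. The Upper Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1/8]$. With probability at least $1-\delta$, cSLICE returns $\hat x$ with $\operatorname{err}(\hat x)\le\epsilon$. For an absolute constant $C$, it never uses more than*
$$\frac{(2m)^{C(d+1)}}{\epsilon^2}\,\log\frac{2+c\log(1/\epsilon)}\delta$$
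*replications.*

*Proof.* Each list has at most 20 levels. A slice therefore has at most $20(a\beta+1)$ children, all of smaller rank. A slice of rank zero has no children, because all its nonempty sets have infinite width. So at most $Q$ slices are processed.

On one slice, the failure probabilities sum to at most $2\delta'$ in Step 2 and $40\delta'$ in Step 3. With probability at least $1-\delta$, every call of SHORTLIST selects an acceptable index and every claim in Step 3 is true. Work on this event, and write $v=v_*$.

Every recorded pair satisfies
$$g(x)\le t+6v,\qquad h_i(x)\le6v\quad(i\le c). \tag{4}$$

Consider a processed slice that contains $x^*$. By Lemma 4 and induction, its final list contains a $v$-good level $t$. There are two cases.

* **$t<g^*+v$.** Then $t\ne2$. The function in Step 3(a) vanishes on $A(t+5v,5v)$, which has width at least $\beta_0$. The answer cannot be thin, so a pair with level $t$ is recorded.
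* **$t\ge g^*+v$.** A wide answer in Step 3(b) would give a subset of $A(t,v)$ of width at least $\beta$, contrary to (3). So the answer is thin. The probed function vanishes at $x^*$. Hence $x^*\in T$, and $x^*$ belongs to a child.

The rank decreases from parent to child, so the first case eventually occurs. The smallest recorded level is therefore below $g^*+v$. By (4), $\operatorname{err}(\hat x)\le7v\le\epsilon$.

It remains to count replications. Every grid has $J=O(\log(1/\epsilon))$, and $J=O(1)$ when $c=0$. Put
$$H=\log\big((2+c\log(1/\epsilon))/\delta\big).$$
Since $\log Q=\operatorname{poly}(m)$, Lemma 3 bounds the cost of the phase with tolerance $2^\ell v_*$ by $\operatorname{poly}(m)\,4^{-\ell}v_*^{-2}(H+\ell)$. These terms sum to $\operatorname{poly}(m)v_*^{-2}H$. Lemma 1, with $\nu=c+1$, gives the same bound for Step 3. Multiply by $Q$ and use $v_*>\epsilon/14$. ∎

**Remark 2.** Solving for $\delta$, a budget $w$ gives
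$$\Pr\{\operatorname{err}(\hat x)>\epsilon\}\le\big(2+c\log(1/\epsilon)\big)\exp\{-w\epsilon^2/(2m)^{C(d+1)}\}$$
whenever the right side is at most $1/8$. If $\mathbb X$ is finite and $\epsilon$ is below the least positive value of $\operatorname{err}$, this bounds the probability of missing an exact solution, regardless of $|\mathbb X|$. On any domain, runs with budgets $w\to\infty$ and $\epsilon=w^{-1/4}$ have error tending to zero almost surely, by the Borel–Cantelli lemma. No lower bound on constraint violations is needed.

### 6.2. Lower Bounds and Strict Feasibility

The lower bounds use independent standard Gaussian noise coordinates. The divergence between the laws of an algorithm's history under two instances is then half the expected sum of the squared differences of the sampled means. We also use the standard consequence of data processing
$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2\qquad\text{for every event }E. \tag{5}$$

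**Theorem 2.** *There is an absolute $C$ such that, for all $d,n$ with $m\ge1$, all $c\ge0$ and all $\epsilon,\delta\in(0,1/8]$,*
$$W(\epsilon,\delta)\ge\frac1{C\epsilon^2}\log\frac{2+c\log(1/\epsilon)}\delta .$$
*For $c\ge1$, this holds even when the objective is known and linear.*

*Proof.* Only one coordinate will vary. If it is continuous, let $x\in[0,1]$. If it is integer, rescale it so that $x\in\{0,1/N,\dots,1\}$, with $N=\lceil1/\epsilon\rceil$. Consider an algorithm with budget $w$ that meets the $(\epsilon,\delta)$ guarantee.

For $c=0$, compare $g=4\epsilon x$ with $g=-4\epsilon x$. The points with error at most $\epsilon$ form disjoint sets in the two instances. By (5), $32w\epsilon^2\ge\frac12\log(1/\delta)$.

Now let $c\ge1$ and $g(x)=x$. For later use we include a parameter $\gamma\in[0,1/2]$. The present theorem needs only $\gamma=0$.

In the reference instance $P_0$, every constraint is $-\gamma x$. An alternative replaces one constraint by
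$$\phi_j(x)=\max\{4\epsilon(1-x/b_j),\,-\gamma x\},\qquad b_j=4^j\epsilon,$$
where $1\le j\le J_0=\lfloor\log_4(4/(\gamma+4\epsilon))\rfloor$. Then $J_0\ge1$, $b_j\le1$, $\phi_j(1)=-\gamma$, and $0\le\phi_j(x)+\gamma x\le4\epsilon$. Each alternative therefore has divergence at most $8w\epsilon^2$ from $P_0$.

Under $P_0$, error at most $\epsilon$ requires $\hat x\le\epsilon$. Under $\phi_j$, it requires $\hat x\in I_j=[\frac34b_j,\frac32b_j]$. These intervals are pairwise disjoint and lie above $\epsilon$. We derive three bounds.

*Confidence.* Applying (5) to the event $\hat x\in I_1$ gives $8w\epsilon^2\ge\frac12\log(1/\delta)$.

*Scale.* Some $I_j$ has probability at most $1/J_0$ under $P_0$. So $8w\epsilon^2\ge\frac78\log J_0-\log2$.

*Number of constraints.* Let $P_i$ place $\phi_1$ in constraint $i$, and let $L_i=dP_i/dP_0$. Conditioning on one replication at a time gives
$$\mathrm E_0L_iL_{i'}=1\quad(i\ne i'),\qquad \mathrm E_0L_i^2\le e^{16w\epsilon^2}.$$
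The uniform mixture of the $P_i$ thus has $\chi^2$-divergence at most $e^{16w\epsilon^2}/c$ from $P_0$. Its total variation distance from $P_0$ is at least $3/4$, so this divergence is at least $9/4$. Hence $16w\epsilon^2\ge\log c$.

Add the three bounds, using the first to absorb the constant in the second. Since $J_0$ has order $\log(1/\max\{\gamma,\epsilon\})$, we obtain
$$w\ge\frac1{C\epsilon^2}\log\frac{2+c\log(1/\max\{\gamma,\epsilon\})}\delta. \tag{6}$$
Take $\gamma=0$. ∎

An instance has *Slater margin* $\gamma$ if some point of $\mathbb X$ satisfies $h_i\le-\gamma$ for every $i$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $c\ge1$ and $\epsilon,\delta\in(0,1/8]$.*

*(i) Suppose $d=0$, and restrict to instances with a known Slater margin $\gamma\in[\epsilon,1/2]$. Then the bounds of Theorems 1 and 2 both hold with $\log(1/\epsilon)$ replaced by $\log(1/\gamma)$.*

*(ii) Suppose $d\ge1$ and $m\ge2$. Then the bound of Theorem 2 remains valid, with a different absolute constant, for instances with Slater margin 1.*

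*Proof.* (i) The lower bound is (6), since those instances have margin $\gamma$ at $x=1$.

For the upper bound, run cSLICE with $i_{\max}$ equal to the least integer such that $3((4/3)^{i_{\max}}-1)\ge30/\gamma$. The grids then have size $O(\log(2/\gamma))$. We need only exclude the case $t_j\ge s_{i_{\max}}$ in the proof of Lemma 4.

Mix the point $y\in A(t_*+10v,10v)$ with a Slater point, giving the latter weight $\min\{1,10v/\gamma\}$. The result is feasible and has objective at most $t_*+30v/\gamma\le s_{i_{\max}}$. Nonempty sets have infinite width when $d=0$. Thus no index with $t_j\ge s_{i_{\max}}$ is acceptable.

(ii) Use the family in Theorem 2 with $\gamma=0$, keeping only the scales $b_j\le1/2$. Add a binary variable $x'$, use the objective $x+x'-1$, and subtract $x'$ from every constraint. The point $(x,x')=(1,1)$ has margin 1. Error at most $\epsilon$ forces $x'=0$ and imposes the same conditions on $x$ as before. The divergence bounds are unchanged, so the same proof applies. ∎

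**Corollary 1.** *Fix $d,n$, and let $c\ge1$ and $\epsilon\le1/64$. Under Assumptions 1 and 2, the minimax budget needed for $\mathrm E\operatorname{err}(\hat x)\le\epsilon$ has order $\epsilon^{-2}\log(c/\epsilon)$.*

*Proof.* The error is always at most 2. So cSLICE$(\epsilon/2,\epsilon/4)$ gives the upper bound.

Conversely, Markov's inequality gives $\Pr\{\operatorname{err}>8\epsilon\}\le1/8$. Theorem 2 then requires order $\epsilon^{-2}\log(2c)$ replications.

For the remaining term, take $g(x)=x$ and compare $h_1=0$ with $h_1=8\epsilon(1-x)$, all other constraints being zero. The event $\hat x\ge1/2$ has probability at most $2\epsilon$ in the first instance, and at least $3/4$ in the second. By (5),
$$32w\epsilon^2\ge\tfrac34\log(1/(2\epsilon))-\log2.\qquad∎$$

The last result concerns the number of integer variables. Chirkov et al. (2019) obtain the base 3 for noiseless comparisons. We show that it also multiplies the statistical cost when the functions are bounded. The proof is in the Appendix.

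**Theorem 4.** *For every $\lambda\in(1,3)$ there are $d_0$ and $\epsilon_0>0$ such that*
$$W(\epsilon,\delta)\ge\lambda^d\epsilon^{-2}\log(1/\delta)$$
*whenever $d\ge d_0$, $c\ge1$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$.*

## 7. CONCLUDING REMARKS

For bounded convex problems of fixed dimension with $c\ge1$ fixed, the minimax error after $w$ replications has order $\sqrt{\log\log w/w}$ at fixed confidence $1-\delta\ge7/8$. In expectation it has order $\sqrt{\log w/w}$. Without stochastic constraints, the fixed-confidence error has order $1/\sqrt w$.

Three issues remain.

(i) The dependence on dimension is not sharp. For pure integer problems with $c\ge1$ and small $\epsilon$, the factor lies between $(3-o(1))^d$ and $d^{O(d)}$.

(ii) cSLICE establishes a bound on simulation effort. Its constants are large, and we make no claim about its running time or practical performance.

(iii) The results require convexity and known bounds on the range and the noise. They do not settle the best rate for the nonconvex multistart setting of Nagaraj and Pasupathy.

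## Appendix. Proofs of Lemma 1 and Theorem 4

### Proof of Lemma 1

**Estimating a test function.** Plug sample means from $N$ replications into $f$. Let $Z_S$ be the largest absolute error among the means appearing in the maximum indexed by $S$. A 1-sub-Gaussian variable $X$ satisfies $\mathrm Ee^{X^2/4}\le\sqrt2$, so $\mathrm Ee^{NZ_S^2/4}\le\sqrt2\,\nu$. By Jensen's inequality, the same bound holds for any convex combination of the $Z_S$. Hence
$$\Pr\{|\hat f(x)-f(x)|>\alpha\}\le\sqrt2\,\nu\,e^{-N\alpha^2/4}. \tag{7}$$

We first describe the routine assuming that all estimates have their requested accuracy. If $K$ is a point, estimate $f$ within $v/2$. Answer wide if the estimate is at most $v/2$, and thin with $T=\emptyset$ otherwise. From now on $K$ has dimension $p$, with $1\le p\le m$.

Set
$$\rho=\frac1{40m},\qquad r=\frac\rho{2\sqrt m},\qquad b=\frac{r\rho}{256\sqrt m\,(m+2)},\qquad \xi=\frac{2b^2}{r\rho},\qquad \eta=\frac\xi5,$$
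$$\bar s=3+16\sqrt m,\qquad \zeta=\frac{r\eta}{\bar s},\qquad a=\frac{m+1}r,\qquad \beta_0=\frac{2C_0m^2(m+1)}\zeta .$$
All these quantities and their reciprocals are $\operatorname{poly}(m)$.

**Choosing points.** The routine maintains a convex body $D\subseteq K$ containing every point where $f\le v/8$. Initially $D=K$. If $\omega(D)<\theta$, it answers thin with $T=D$.

Otherwise, use F2 to choose coordinates in which $D$ has centroid 0 and $\mathbb B\subseteq D\subseteq(m+1)\mathbb B$. Every ball of radius $\zeta$ has lattice width at least $\zeta\theta/(m+1)>C_0m^2$. Apply F1 to its image under $z$. It follows that every such ball contained in $\mathbb B$ meets $Y$. This is also true when $k=0$, since then $Y=K$.

Let $G$ consist of points of $Y$ within $\zeta$ of the $2p$ points $\pm\rho e_l$. The support function of $\operatorname{conv}G$ is at least $\rho/\sqrt p-\zeta\ge r$ on unit vectors. Therefore
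$$r\mathbb B\subseteq\operatorname{conv}G\subseteq\tfrac32\rho\mathbb B,\qquad \omega(\operatorname{conv}G)\ge\theta/a. \tag{8}$$

**A Lipschitz minorant.** Suppose that $\tau/4\le\max_Gf\le\tau$ for some $\tau>0$. Define
$$\psi(x)=\inf\{sf(x/s)+(s-1)\tau:\ s\ge1,\ x/s\in D\}.$$
The expression being minimized is jointly convex in $(x,s)$. So $\psi$ is finite, nonnegative and convex on $\mathbb R^p$, and $\psi\le f$ on $D$.

By (8), $f\le\tau$ on $r\mathbb B$. Whenever $x/s\in D$, $\sigma>0$ and $|e|\le r\sigma$, convexity gives
$$(s+\sigma)f\Big(\frac{x+e}{s+\sigma}\Big)\le sf(x/s)+\sigma\tau. \tag{9}$$
Taking $\sigma=|e|/r$ shows that $\psi$ is Lipschitz with constant $L=2\tau/r$.

Let $q$ maximize $f$ on $G$. Since $f(0)\le f(q)$, convexity gives $f(2q/s)\ge f(q)$ for $1\le s\le2$. For $s\ge2$, the term $(s-1)\tau$ is at least $\tau$. Hence
$$\psi(2q)\ge\tau/4. \tag{10}$$

**Evaluating the minorant from points of $Y$.** Let $|x|\le4\rho$. Then $\psi(x)\le\tau+4\rho L=(1+16\sqrt m)\tau$. So the infimum defining $\psi(x)$ is attained at some $s_0\le\bar s-1$.

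For each $s\in\{1+\eta,1+2\eta,\dots\}$ with $s\le\bar s$, choose $x_s\in Y$ within $\zeta$ of $x/s$. Put $V_s=sf(x_s)+(s-1)\tau$. For every such $s$,
$$V_s\ge\psi(sx_s)\ge\psi(x)-Ls\zeta\ge\psi(x)-2\eta\tau .$$
Some grid value $s$ lies in $[s_0+\eta,s_0+2\eta]$. For it, $|sx_s-x|\le r\eta\le r(s-s_0)$, so (9) gives $V_s\le\psi(x)+4\eta\tau$.

Estimate each $f(x_s)$ within $\eta\tau/\bar s$ and take the least estimated $V_s$. This evaluates $\psi(x)$ within $5\eta\tau=\xi\tau$.

**Finding a cut.** Evaluate $\psi$ on $2G$, and let $y_0$ have the largest estimate. By (8) and (10),
$$|y_0|\le3\rho,\qquad \psi(y_0)\ge\tau/4-2\xi\tau .$$
Put $M=2L/\rho$, so that $Mb^2=2\xi\tau$. Let $\Phi(y)=\psi(y)-M|y-y_0|^2$.

Starting at $y_0$, move from $y$ to a neighbor $y\pm be_l$ whenever the estimated increase in $\Phi$ exceeds $2Mb^2$. Each move increases $\Phi$ by at least $Mb^2$. On the other hand,
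$$\Phi(y)-\Phi(y_0)\le L|y-y_0|-M|y-y_0|^2\le L^2/(4M).$$
So the walk stays within $L/M=\rho/2$ of $y_0$ and makes at most $\rho^2/(16b^2)$ moves. All evaluated points lie in $4\rho\mathbb B$.

At the final point $y$, we have $\psi(y)\ge\psi(y_0)$, and no neighbor increases $\Phi$ by more than $3Mb^2$. Let $\chi$ be any subgradient of $\psi$ at $y$, and put $\hat\chi=2M(y-y_0)$. Then
$$\pm b\chi_l\le\psi(y\pm be_l)-\psi(y)\le\pm b\hat\chi_l+4Mb^2,$$
so $|\chi-\hat\chi|\le4Mb\sqrt m$. Every $x\in D$ has $|x-y|\le m+2$. If also $f(x)\le\tau/16$, then
$$\langle\hat\chi,x-y\rangle\le\psi(x)-\psi(y)+\frac\tau{16}\le-\frac\tau8+2\xi\tau<0. \tag{11}$$

If $\hat\chi=0$, no such $x$ exists, and the routine answers thin with $T=\emptyset$. Otherwise put $u=\hat\chi/|\hat\chi|$ and replace $D$ by
$$D'=D\cap\{x:\langle u,x\rangle\le4\rho\}.$$
By (11), this retains every point of $D$ with $f\le\tau/16$.

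The homothety with center $-u\in D$ and ratio $1/(1+4\rho)$ maps $D'$ into $D\cap\{\langle u,x\rangle\le0\}$. By F3,
$$\operatorname{vol}D'\le(1+4\rho)^m(1-1/e)\operatorname{vol}D\le\tfrac34\operatorname{vol}D. \tag{12}$$

**The routine.** Let $i_0$ be the least integer with $2^{i_0}v\ge8$. For each new region $D$, perform the width check, construct $G$, and start at stage $i=i_0$. On entering stage $i$, it is known that $f\le\tau=2^iv$ on $G$.

* If $i=0$, answer wide with $G$.
* Otherwise estimate $f$ on $G$ within $\tau/8$. If all estimates are at most $3\tau/8$, go to stage $i-1$.
* If some estimate is larger, then $\max_Gf\ge\tau/4$. Find a cut as above, and restart with the new region.

Cuts occur only when $\tau\ge2v$, so they retain every point with $f\le v/8$.

Allow at most $n_i=1+\lceil4m\log(2^{i+3}a)\rceil$ visits to stage $i$ over the whole run. If another visit is required, answer thin with $T=\emptyset$.

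To justify this rule, suppose that $f(x^\circ)=0$ for some $x^\circ\in K$. Let $D$ be the first region that reaches stage $i$. In its coordinates, the set
$$x^\circ+2^{-i-3}(r\mathbb B-x^\circ)$$
has $f\le v/8$, so it lies in every later region. Its volume is at least $(2^{i+3}a)^{-m}\operatorname{vol}D$. By (12), at most $4m\log(2^{i+3}a)$ further cuts are possible. Each region visits stage $i$ at most once. The limit is therefore never exceeded when $f$ has a zero, and every answer is correct.

**Budget and failure probability.** If inaccurate estimates make a walk exceed its bounds on distance or number of moves, stop and answer thin with $T=\emptyset$. The width bounds in the answers, and the following counts, then hold on every run.

Stage $i$ requests at most $(i+1)\operatorname{poly}(m)$ estimates in total, each with accuracy $2^iv/\operatorname{poly}(m)$. Divide a failure probability $\delta2^{-i-1}$ equally among them, and use fresh replications for each. All estimates are then accurate with probability at least $1-\delta$.

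Since $2^iv<16$, rounding up the sample sizes costs only a constant factor. By (7), the number of replications is at most
$$\operatorname{poly}(m)\sum_{i\ge1}(i+1)\,4^{-i}v^{-2}\big[\log(2\nu/\delta)+i\big]\le\operatorname{poly}(m)\,v^{-2}\log(2\nu/\delta).\qquad∎$$

### Proof of Theorem 4

Fix $\lambda'\in(\lambda,3)$. By the Gilbert–Varshamov bound, there is $\kappa>0$ such that, for all large $d$, some linear code in $\mathbb F_3^d$ has Hamming distance at least $\kappa d$ and at least $(\lambda')^d$ words.

The integer vectors whose residues modulo 3 are codewords form a full-rank lattice. Let $Y$ be its intersection with $[-1,1]^d$, which has one point per codeword. A linear change of variables makes $Y$ a domain of the form $K_0\cap\mathbb Z^d$. Any continuous variables are held fixed.

Write $|y|_0$ for the number of nonzero coordinates of $y$, and put
$$F(y)=2\epsilon\exp\{|y|_0/(\kappa d)\}.$$
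Fix $x\in Y$. We construct a convex function that equals $F$ on $Y\setminus\{x\}$ and vanishes at $x$.

For $q\in Y\setminus\{x\}$, let $\Delta_q(y)=|q|_0-\langle q,y\rangle$. This is nonnegative on the cube. For $y\in Y$, it is zero if $y$ agrees with $q$ on the support of $q$, and at least 1 otherwise. Define the affine function
$$\ell_q(y)=\begin{cases}F(q)\,\big(1-\Delta_q(y)\big),&\Delta_q(x)\ge1,\\[4pt] F(q)\Big(1-2\Delta_q(y)-\dfrac{\langle y,x-q\rangle}{|x-q|_0}\Big),&\Delta_q(x)=0.\end{cases}$$
In both cases $\ell_q(q)=F(q)$, $\ell_q(x)\le0$, and $\ell_q\le2F(q)$ on the cube.

Let $y\in Y$. If $\Delta_q(y)\ge1$, then $\ell_q(y)\le0$. If $\Delta_q(y)=0$, then $|y|_0\ge|q|_0$, and $|x-q|_0\ge\kappa d$ gives
$$\ell_q(y)\le F(q)\Big(1+\frac{|y|_0-|q|_0}{\kappa d}\Big)\le F(y).$$
Thus $h^x=\max\{0,\max_q\ell_q\}$ has the required values. It is bounded by 1 when $\epsilon\le\epsilon_0=e^{-1/\kappa}/8$.

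Take $h_1=h^x$, with the objective and the other constraints equal to zero. Then $x$ is the only point with error at most $\epsilon$.

Run any correct algorithm with budget $w$ on an oracle whose first constraint has mean $F$. At most one point is returned with probability above $1/2$. Among the others, some $x$ receives at most $w/(|Y|-1)$ replications in expectation. Comparing this oracle with $h^x$, and applying (5) to the event $\hat x\neq x$, gives
$$\frac{w}{|Y|-1}\cdot2\epsilon^2e^{2/\kappa}\ \ge\ \frac12\log\frac1\delta-\log2\ \ge\ \frac16\log\frac1\delta .$$
Since $|Y|\ge(\lambda')^d$, the result follows for all sufficiently large $d$. ∎

## References

Abronin, V., A. Gasnikov, D. Dvinskikh. 2026. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946.

Agarwal, A., D. P. Foster, D. Hsu, S. M. Kakade, A. Rakhlin. 2013. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization* 23.

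Burnashev, M. V., K. Sh. Zigangirov. 1974. An interval estimation problem for controlled observations. *Problems of Information Transmission* 10.

Carpentier, A., C. Rouyer, A. Tsybakov, A. Akhavan. 2026. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938.

Cheng, H., Y. Zheng, M. Molinaro, A. Basu. 2026. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

Cheshire, J., P. Ménard, A. Carpentier. 2020. The influence of shape constraints on the thresholding bandit problem. *Conference on Learning Theory*.

Chirkov, A. Yu., D. V. Gribanov, D. S. Malyshev, P. M. Pardalos, S. I. Veselov, N. Yu. Zolotykh. 2019. On the complexity of quasiconvex integer minimization problem. *Journal of Global Optimization* 73.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.

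Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10.

Jin, R., S. Gao, H. Lam. 2026. A min-max gradient search method for constrained simulation optimization. arXiv:2606.07029.

Kannan, R., L. Lovász. 1988. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics* 128.

Kannan, R., L. Lovász, M. Simonovits. 1995. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry* 13.

Lattimore, T. 2024. Bandit convex optimisation. arXiv:2402.06535.

Lenstra, H. W., Jr. 1983. Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8.

Luo, Y., E. Lim. 2013. Simulation-based optimization over discrete sets with noisy constraints. *IIE Transactions* 45.

Nagaraj, K., R. Pasupathy. Stochastically constrained simulation optimization on integer-ordered spaces: The cgR-SPLINE algorithm. Manuscript.

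Nemirovski, A. S., D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Park, C., S.-H. Kim. 2011. Handling stochastic constraints in discrete optimization via simulation. *Proceedings of the 2011 Winter Simulation Conference*.

Veselov, S. I., D. V. Gribanov, N. Yu. Zolotykh, A. Yu. Chirkov. 2020. A polynomial algorithm for minimizing discrete convic functions in fixed dimension. *Discrete Applied Mathematics* 283.

Zhang, H., Z. Zheng, J. Lavaei. 2020. Stochastic localization methods for convex discrete optimization via simulation. arXiv:2012.02427.
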